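# A Square-Root Law for the Fat-Shattering Dimension of Bounded Trigonometric Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sinusoids of frequency at most $N$ have fat-shattering dimension of order $\log N$, and additive estimates give order $k\log N$ for sums of $k$ of them. We show that for sums bounded by 1, the dimension at a fixed scale is $k+\sqrt k\log N$, up to a factor $k^{o(1)}$. The reason is a structure theorem valid on every compact abelian group: a bounded sum of $k$ characters can be estimated at any point from $k^{1/2+o(1)}$ randomly chosen characters. As an application, every Boolean function of approximate Fourier sparsity $k$ has a randomized linear sketch of length $k^{1/2+o(1)}$, and this exponent is optimal.**

## I. Introduction

The number of samples needed to learn a class of real-valued functions is governed by its fat-shattering dimension [3]. When the class is a sum of simpler ones, the usual way to bound this dimension is to charge each summand separately. It is natural to ask whether these charges really add up.

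Asor, Duan and Kontorovich [5] studied the fat-shattering dimension of Minkowski sums and took sums of sinusoids as their test case. They showed that the dimension is infinite when the frequencies are unrestricted, and proved the following bound otherwise.

**Theorem 1** ([5])**.** *Let $\mathcal F$ consist of the series $\sum_j c_j\sin(\alpha_jx)$ on $[0,2\pi]$ with $\sum_j|c_j|\le L$ and $|\alpha_j|\le N$. Then $\mathrm{fat}_\gamma(\mathcal F)\le\lfloor\pi LN/\gamma\rfloor+1$ for $0<\gamma<L$.*

Here we restrict the number of terms and the size of the sum itself. Define

$$\mathcal T_{k,N}=\Big\{x\mapsto\sum_{j=1}^kc_j\sin(\alpha_jx+\theta_j):\ c_j,\theta_j\in\mathbb R,\ |\alpha_j|\le N\Big\},$$

$$\mathcal B_{k,N}=\Big\{f\in\mathcal T_{k,N}:\ \sup_{x\in\mathbb R}|f(x)|\le1\Big\},$$

both viewed as classes on $[0,2\pi]$. Thus $\mathcal T_{k,N}$ is a $k$-fold Minkowski sum and $\mathcal B_{k,N}$ is its unit ball. With integer frequencies, the latter consists of the $k$-term trigonometric polynomials of degree at most $N$ with values in $[-1,1]$.

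Fix the scale $\gamma$ and let $N\ge 2k$. Rounding the parameters gives $\mathrm{fat}_\gamma(\mathcal B_{k,N})=O(k\log N)$, a charge of $\log N$ per frequency. Maurey's sampling argument [20] replaces $k$ by $(\sum_j|c_j|)^2$, but on $\mathcal B_{k,N}$ this can again be of order $k$. For $\mathcal T_{k,N}$, the charges do add up, to within a factor $\log k$ (Remark 10). Our main result is that in the unit ball, only about $\sqrt k$ of the frequencies have to be paid for.

**Theorem 2.** *There is an absolute constant $c>0$, and for every $\varepsilon>0$ and $0<\gamma\le1/2$ a constant $C=C(\varepsilon,\gamma)$, such that for all $k\ge1$ and $N\ge256k$,*

$$c\,\big(k+\sqrt k\log N\big)\ \le\ \mathrm{fat}_\gamma(\mathcal B_{k,N})\ \le\ Ck^{\varepsilon}\big(k+\sqrt k\log N\big).$$

*The same holds when the frequencies are required to be integers.*

Boundedness alone does not restrict the frequencies, since the average of any $k$ unit sinusoids is bounded. Nor can small coefficients be ignored, since the sample may lie exactly where they add up. In Section IV, we show that every bounded sum is nevertheless close, on any given sample, to a sum whose frequencies are generated by $k^{1/2+o(1)}$ numbers. In Section V, we deduce Theorem 2, its analogue on the Boolean cube, and a bound on linear sketches.

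## II. Related work

General bounds on the fat-shattering dimension of sums and other compositions were given in [11], [5], [6]. The underlying link with metric entropy was made sharp in [19] and has recently been refined in [2], [4]. These composition bounds are at least additive in the constituent dimensions, so they cannot give less than $k\log N$ here.

The closest precursor of our result concerns $\{-1,1\}$-valued functions on the cube $\{-1,1\}^n$. Sanyal [21] proved that if such a function has $k$ nonzero Fourier coefficients, then its spectrum spans a space of dimension $O(\sqrt k\log k)$; see also [18]. By counting, these functions have VC-dimension at most $n\sqrt k+k^{3/2}$, up to factors of $\log k$. Their exact learnability is studied in [13]. The conclusion of Sanyal's theorem is false for bounded real-valued functions, whose spectrum can have dimension $k$. Theorem 3 below is a randomized substitute that holds on all compact abelian groups. Even in the Boolean case, it replaces the term $k^{3/2}$ by $k^{1+o(1)}$.

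For functions that are only approximately $k$-sparse, the best general bound we know on randomized linear sketches [15] is $O(k)$, obtained by sampling coefficients [12]. There are total Boolean functions for which even adaptive parity queries require $\Omega(k^{1/3})$ queries [10]. A square-root saving is known in the special case of Forrelation [1], [8].

Our proof borrows several ideas. Testing a character sum against short sums of its own frequencies goes back to Tietäväinen's bound on the covering radius [23], and is related to the method of [16]. We use score functions in the manner of Stam [22], the decomposition of Hoeffding [14], and the usual proof of Chang's lemma [9]. The search for low-dimensional pieces of a large spectrum was suggested by Bloom's refinement of that lemma [7].

## III. Definitions

A class $\mathcal F$ of real functions *$\gamma$-shatters* the points $x_1,\dots,x_n$ if there is $r\in\mathbb R^n$ such that every $y\in\{-1,1\}^n$ has an $f\in\mathcal F$ with $y_j(f(x_j)-r_j)\ge\gamma$ for all $j$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$.

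Let $\mathbb G$ be a compact abelian group with its Haar probability measure. Let $\Gamma$ be its dual group, written additively, with characters $\chi_\lambda$. A *bounded $k$-term sum* is a function

$$f=\sum_{\lambda\in\Lambda}c_\lambda\chi_\lambda,\qquad|\Lambda|=k,\qquad\|f\|_\infty\le1,$$

where zero coefficients are allowed. By Parseval's identity, $\sum|c_\lambda|^2\le1$, and so $\sum|c_\lambda|\le\sqrt k$. Real frequencies are covered by taking $\mathbb G$ to be the Bohr compactification of $\mathbb R$, in which $\mathbb R$ is dense.

Given $x\in\mathbb G$, we write $a_\lambda=c_\lambda\chi_\lambda(x)$, so that $f(x)=\sum a_\lambda$. Convolution with $(a_\lambda)$ corresponds to multiplication by a translate of $f$. Hence

$$\Big|\sum_\lambda a_\lambda\sum_{X\in\Gamma}\varphi(X)\psi(X+\lambda)\Big|\le\|\varphi\|_2\|\psi\|_2\qquad\text{for }\varphi,\psi\in\ell_2(\Gamma).\tag{1}$$

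A subset of $\Gamma$ is *dissociated* if no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ vanishes. We write $\dim R$ for the largest size of a dissociated subset of $R$. This quantity is subadditive under unions. A *basis* of $R$ is a maximal dissociated subset, and every element of $R$ is a $\{-1,0,1\}$-combination of it.

For a function $G$ on $\Gamma$, put $D_\lambda G(X)=G(X+\lambda)-G(X)$. The notation $A\lesssim B$ means $A\le C(\log k)^CB$, with $C$ depending only on $\varepsilon$.

## IV. Additive properties of the spectrum

This section is devoted to the following structure theorem.

**Theorem 3.** *Let $\varepsilon,\eta>0$ and $k\ge k_0(\varepsilon,\eta)$. There is a list of at most $\exp(k^{1+\varepsilon})$ integer matrices, each with at most $k$ rows, at most $k^{1/2+\varepsilon}$ columns and entries bounded by $k^{C(\varepsilon)}$, with the following property. For every bounded $k$-term sum $f$ there is a random sum $g=\sum_{\lambda\in\Lambda'}c'_\lambda\chi_\lambda$, with $\Lambda'\subseteq\Lambda$, such that:*

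*(i) $\mathbb E|g(x)-f(x)|\le\eta$ for every $x\in\mathbb G$, and $\mathbb E\sum|c'_\lambda|\le\sqrt k$;*

*(ii) the elements of $\Lambda'$ are always obtained by applying a matrix from the list to a vector of elements of $\Lambda$.*

The idea is to add up about $\sqrt k$ random frequencies, and to estimate $f$ from all the frequencies that could have contributed to the total. Boundedness forces this estimate to have small variance. Most of its weight falls on a set of small dimension. The remaining weight cannot simply be dropped, because $\sum|c_\lambda|$ may be large, so we reroute it to other, independent totals.

We prove the theorem with $42\varepsilon$ in place of $\varepsilon$. Throughout, $1/\varepsilon\ge10$ is an integer and $k$ is sufficiently large.

For $w\in[0,\infty)^\Lambda$, the *Poisson sum with rates $w$* is $X=\sum n_\lambda\lambda$, where the $n_\lambda$ are independent Poisson variables with means $w_\lambda$. Adding independent Poisson sums adds their rates. Put $|w|=\sum w_\lambda$. When all rates are positive and $p$ is the law of $X$, define on the support of $p$

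$$q_\lambda(X)=\frac{p(X-\lambda)}{p(X)},\qquad\rho_\lambda(X)=\frac{p(X)}{p(X+\lambda)}.$$

Then $\mathbb E[q_\lambda(X)G(X)]=\mathbb E\,G(X+\lambda)$. We also put $d(X)=\lfloor\log_2(1/p(X))\rfloor$ and $h_\lambda=D_\lambda d$, so that $2^{h_\lambda-1}<\rho_\lambda<2^{h_\lambda+1}$.

**Lemma 4.** *Let $X$ be a Poisson sum with positive rates $w$.*

*(a) $\Pr[\rho_\lambda<s]\le s$, and $1\le\mathbb E\rho_\lambda=\mathbb Eq_\lambda^2\le1+1/w_\lambda$.*

*(b) $\sum_\lambda w_\lambda|\mathbb E\,D_\lambda G(X)|^2\le\operatorname{Var}G(X)$. This also holds if some rates vanish.*

*(c) Suppose that $\Pr[\rho_\lambda\le K]\ge\delta$, and let $m\in\mathbb N$. Then for any rates $w'\ge mw$, the corresponding ratio satisfies $\Pr[\rho'_\lambda>2mK]\le2e^{-m\delta}$.*

*Proof:* The first claim in (a) follows from $\mathbb E[1/\rho_\lambda]\le1$, and $\mathbb E\rho_\lambda=\mathbb Eq_\lambda^2$ by a change of variable. The Poisson identity $\mathbb E[n_\lambda G(X)]=w_\lambda\mathbb E\,G(X+\lambda)$ shows that $q_\lambda=\mathbb E[n_\lambda\mid X]/w_\lambda$, which gives the rest of (a). The same identity and Bessel's inequality for the orthonormal variables $(n_\lambda-w_\lambda)/\sqrt{w_\lambda}$ give (b).

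For (c), write the sum with rates $w'$ as $X'=X_1+\dots+X_m+Y$, with independent summands and each $X_j$ of law $p$. Let $p'$ be its law and let $B=\{\rho'_\lambda>2mK\}$. Shifting $X_j$ by $\lambda$ shows that

$$p'(B+\lambda)\ge K^{-1}\Pr[X'\in B,\ \rho_\lambda(X_j)\le K].$$

Summing over $j$ gives $mKp'(B+\lambda)\ge p'(B)-e^{-m\delta}$. By the definition of $B$, the left side is at most $p'(B)/2$. ∎

Call $F:\Gamma\times\Gamma\to\mathbb C$ a *multiplier* if $F(X,Z)=\mathbb E[u(X)v(Z)]$ for some random functions $u,v$ of modulus at most 1. Products, averages and translates of multipliers are multipliers. Inequality (1) remains true when a factor $F(X,X+\lambda)$ is inserted.

Two examples will be used. The first is $\sin(G(Z)-G(X))$ for real $G$. The second is the indicator that $X,Z\in\operatorname{supp}p$ and $d(Z)-d(X)=h$. On the support, it is the average of $e^{\mathrm i\theta(d(Z)-d(X)-h)}$ over $\theta\in[0,2\pi]$.

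The next lemma is where boundedness enters.

**Lemma 5.** *Let $X$ be a Poisson sum with positive rates. Let $1\le K_\lambda\le k^3$ satisfy $\Pr[\rho_\lambda>K_\lambda]\le1/k$ for each $\lambda$. Then for every $x$, every multiplier $F$ and every function $G$,*

$$\Big|\sum_\lambda a_\lambda\,\mathbb E\big[F(X,X+\lambda)\,D_\lambda G(X)\big]\Big|\lesssim\sqrt{\mathcal E},\qquad\text{where }\ \mathcal E=\sum_\lambda|c_\lambda|\sqrt{K_\lambda}\ \mathbb E|D_\lambda G(X)|^2.$$

*Proof:* We may assume that $G$ is real and $0<\mathcal E<\infty$. For integers $h$ with $|h|\le3\log_2k+1$, put $\tau_h=2^{-h/2}\sqrt{\mathcal E}$ and

$$Q_h=\sum_\lambda a_\lambda\,\mathbb E\big[F(X,X+\lambda)\,\mathbf 1_{\{h_\lambda=h\}}\,\tau_h\sin(D_\lambda G/\tau_h)\big].$$

On the support of $p$, let $\varphi=2^{d/2}p$ and $\psi=2^{-d/2}$. Then $\|\varphi\|_2\le1$ and $\|\psi\|_2\le\sqrt2$. When $h_\lambda(X)=h$, we have $p(X)=2^{h/2}\varphi(X)\psi(X+\lambda)$. Thus (1) gives $|Q_h|\le\sqrt{2\mathcal E}$.

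It remains to compare $\sum_hQ_h$ with the sum in the statement. On the event $1/k\le\rho_\lambda\le K_\lambda$, the inequality $|s-\sin s|\le s^2$ bounds the difference of the integrands by $|D_\lambda G|^2\sqrt{2K_\lambda/\mathcal E}$. The total contribution is at most $\sqrt{2\mathcal E}$.

The complementary event has probability at most $2/k$, and on it the difference is at most $2|D_\lambda G|$. By Cauchy–Schwarz and $\sum|c_\lambda|\le\sqrt k$, it contributes at most $3\sqrt{\mathcal E}$. ∎

Applying Lemma 5 repeatedly produces good rates.

**Lemma 6.** *For $1\le V\le k$ there are rates $w_\lambda\ge1/k$ and numbers $1\le K_\lambda\le k^3$ such that*

$$|w|\lesssim k^{3\varepsilon}\sqrt{k/V},\qquad|c_\lambda|\sqrt{K_\lambda}\le k^{-2\varepsilon}Vw_\lambda,$$

*and $\Pr[\rho_\lambda>K_\lambda]\le1/k$ for every Poisson sum with rates at least $w$.*

*Proof:* Let $m=\lceil4\ln k\rceil$. For rates $u\ge1/k$, with ratios $\rho_\lambda$, put

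$$S(u)=V+\sum_\lambda|c_\lambda|^2\,\mathbb E\rho_\lambda,\qquad K_\lambda=4m\,\mathbb E\rho_\lambda.$$

By Markov's inequality and Lemma 4(a),(c), these $K_\lambda$ lie in $[1,k^3]$ and satisfy the required tail bound for all rates at least $mu$. For $\sigma>0$, define new rates

$$u^\sigma_\lambda=mu_\lambda+\sigma|c_\lambda|\sqrt{K_\lambda}.$$

We claim that

$$|u^\sigma|\lesssim|u|+\sigma\sqrt{kS(u)},\qquad S(u^\sigma)\lesssim V+1/\sigma.\tag{2}$$

The first estimate is Cauchy–Schwarz. For the second, let $X$ have rates $u^\sigma$, fix $x$, and put $H=\sum a_\lambda q_\lambda$. Then $\mathbb EH(X)=f(x)$. Taking $G$ to be the complex conjugate of $H-f(x)$, we get

$$\operatorname{Var}H(X)=\sum_\lambda a_\lambda\,\mathbb E\,D_\lambda G(X).$$

Write $X=X'+X''$, where $X'$ and $X''$ are independent and $X'$ has rates $mu$. Let $G_1(Z)=\mathbb E\,G(Z+X'')$. Lemma 4(b), applied to $X''$, gives

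$$\sigma\sum_\lambda|c_\lambda|\sqrt{K_\lambda}\ \mathbb E|D_\lambda G_1(X')|^2\le\operatorname{Var}H(X).$$

Lemma 5, applied to $X'$ and $G_1$ with $F=1$, now gives $\operatorname{Var}H\lesssim(\operatorname{Var}H/\sigma)^{1/2}$. Hence $\mathbb E|H|^2\lesssim1+1/\sigma$ for every $x$. Integrating over $x$ yields $\sum|c_\lambda|^2\,\mathbb Eq_\lambda^2\lesssim1+1/\sigma$, which proves (2).

Start with $u_\lambda=1/k$, so that $|u|=1$ and $S(u)\lesssim k$. Replace $u$ by $u^\sigma$ with $\sigma=(VS(u))^{-1/2}$. By (2), this preserves the bound $|u|\lesssim\sqrt{k/V}$ and replaces $S(u)/V$ by at most its square root, up to logarithmic factors. After $\lceil\log_2(1/\varepsilon)\rceil$ such steps, $S(u)\lesssim k^\varepsilon V$. One more step, with $\sigma=k^{2\varepsilon}/V$, gives $w$. ∎

We now set up the rerouting. Put

$$I=\frac1\varepsilon,\qquad T=\frac2\varepsilon+1,\qquad J=\frac{20}{\varepsilon^2},\qquad M=2\lceil k^{\varepsilon^2}\rceil,\qquad\Delta=\lceil\varepsilon\log_2k\rceil,$$

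and note that $M^{-J/2}\le k^{-10}$. For $0\le i\le I$, let $V_i=\lfloor k^\varepsilon\rfloor^i$, and let $w^i$ be the sum of the rates given by Lemma 6 for $V_i,\dots,V_I$. Then

$$w^0\ge w^1\ge\dots\ge w^I,\qquad1\le|w^i|\lesssim k^{3\varepsilon}\sqrt{k/V_i}.$$

Consider a forest with $J$ roots at level 0, in which every node of level $i<I$ has $J$ children at level $i+1$. The roots count as siblings. Each node of level $i$ owns $P$ Poisson sums with rates $w^i$, called *pieces*, and all pieces are independent. The constant $P=P(\varepsilon)$ is chosen below. Let $S_\nu$ be the set of pieces owned by $\nu$ and its descendants, and let $X_\nu$ be their sum.

Let $1\le t\le T$, and let $b$ be a multiple of $\Delta$ with $|b|\le2\log_2k$. Using the law $p$ with rates $M^tw^i$, define the *test*

$$F_{i,t,b}(X,Z)=\mathbf 1\{X,Z\in\operatorname{supp}p,\ \ b\le d(Z)-d(X)\le b+6\Delta\}.$$

There are $O_\varepsilon(1)$ tests, and each is a sum of $O(\log k)$ multipliers. For a set $S$ of pieces of levels at least $i$, with sum $X_S$, put

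$$F^S_{i,t,b}(\lambda)=\mathbb E_Y\,F_{i,t,b}(X_S+Y,\ X_S+Y+\lambda).$$

Here $Y$ is an independent Poisson sum that brings the total rates up to $M^tw^i$. Since there are only $O_\varepsilon(1)$ pieces, the rates of $Y$ are at least $(M/2)w^i$.

**Lemma 7.** *For every $i$ and $\lambda$ there are $t\ge2$ and $b$ such that $F^\emptyset_{i,t,b}(\lambda)$ and $F^\emptyset_{i,t-1,b}(\lambda)$ are both at least $1-2M^{-1/2}$.*

*Proof:* Let $h^t$ denote the random variable $h_\lambda(X)$ for the rates $M^tw^i$. Let $\beta_t$ be the least integer with $\Pr[h^t\le\beta_t]\ge M^{-1/2}$. By Lemma 4(a),

$$-\log_2(2\sqrt M)\le\beta_t\le\log_2k+3.$$

By Lemma 4(c), $h^{t+1}\le\beta_t+\log_2(8M)\le\beta_t+\Delta$ except with probability $2e^{-\sqrt M}$. Consequently $\beta_{t+1}\le\beta_t+\Delta$, and $h^{t+1}\in[\beta_{t+1},\beta_t+\Delta]$ with probability at least $1-2M^{-1/2}$.

Since $\beta_1-\beta_T\le2\log_2k$, some odd $t\ge3$ has $\beta_{t-2}-\beta_t\le2\Delta$. The intervals just found for $h^t$ and $h^{t-1}$ then both lie in $[\beta_t-\Delta,\beta_t+4\Delta]$. This is contained in one of the intervals $[b,b+6\Delta]$. ∎

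For a node $\nu$ of level $i$ and $t\ge2$, put

$$A_{\nu,t,b}(\lambda)=\big(F^{S_\nu}_{i,t,b}(\lambda)\,F^\emptyset_{i,t-1,b}(\lambda)\big)^J\in[0,1].$$

This depends on the pieces only through $X_\nu$. Within each family of siblings, order the triples $(\nu,t,b)$ and define

$$\omega_\nu(\lambda)=\sum_{t,b}A_{\nu,t,b}(\lambda)\prod_{(\nu',t',b')<(\nu,t,b)}\big(1-A_{\nu',t',b'}(\lambda)\big).$$

Summing over the family gives $1-\sum_\nu\omega_\nu=\prod(1-A_{\nu,t,b})$. For the pair $(t,b)$ of Lemma 7, the $J$ corresponding factors are independent, and each has mean at most $4JM^{-1/2}$. Hence, for every family and every $\lambda$,

$$\sum_\nu\omega_\nu(\lambda)\le1,\qquad\mathbb E\Big[1-\sum_\nu\omega_\nu(\lambda)\Big]\lesssim k^{-10}.\tag{3}$$

Let $W_\nu$ be the product of $\omega_{\nu'}$ over $\nu'=\nu$ and all ancestors of $\nu$. It is a polynomial in the quantities $F^S$. Its degree is at most some $L_0=L_0(\varepsilon)$ that does not depend on $P$. We choose $P=2(L_0J+1)$.

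Let $\mathbf X_i$ be the collection of all $X_\nu$ of level at most $i$. For $\nu$ of level $i$, the weight $W_\nu(\lambda)$ is a function of $\mathbf X_i$. Write $\mathbf X_i+\lambda e_\nu$ for the result of adding $\lambda$ to $X_\nu$ and to the sums at its ancestors. Our estimate of $f$ at level $i$ is

$$g_i(x)=\sum_\lambda c_\lambda\chi_\lambda(x)\sum_{\nu\text{ of level }i}q_\lambda(X_\nu)\,W_\nu(\lambda;\mathbf X_i-\lambda e_\nu),$$

where $q_\lambda$ refers to the law of $X_\nu$. Since $X_\nu$ is independent of all pieces outside $S_\nu$, every bounded function $G$ satisfies

$$\mathbb E[g_i(x)G(\mathbf X_i)]=\sum_\lambda a_\lambda\sum_{\nu\text{ of level }i}\mathbb E\big[W_\nu(\lambda)\,G(\mathbf X_i+\lambda e_\nu)\big].\tag{4}$$

Comparing (4) at two consecutive levels and using (3), we obtain

$$\mathbb E\,\big|\mathbb E[g_{i+1}(x)\mid\mathbf X_i]-g_i(x)\big|\lesssim k^{-9}.\tag{5}$$

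The next two lemmas show that $g_i$ is accurate and is essentially supported on a set of small dimension.

**Lemma 8.** *For every $x$ and every bounded $G=G(\mathbf X_i)$,*

$$\big|\mathbb E[(g_i(x)-f(x))\,G]\big|\lesssim k^{-\varepsilon}\sqrt{V_i}\ \big(\mathbb E|G|^2\big)^{1/2}+k^{-9}\|G\|_\infty.$$

*Proof:* By (3) and (4), it suffices to fix $\nu$ of level $i$ and to bound

$$\sum_\lambda a_\lambda\,\mathbb E\Big[\Pi(\lambda)\,\big(G(\mathbf X_i+\lambda e_\nu)-G(\mathbf X_i)\big)\Big],\tag{6}$$

where $\Pi$ is a monomial of $W_\nu$. Thus $\Pi$ is a product of at most $L_0$ factors $F^S$, each coming from a test of level at most $i$. Split the $P$ pieces owned by $\nu$ into two equal sets $B_1,B_2$. We will arrange that one piece occurs in every factor and another occurs in none.

Fix a factor $F^S$ and a frequency $\lambda$, and put $S_0=S\setminus(B_1\cup B_2)$. The Poisson sum on which $F$ is evaluated can be written as

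$$X_{S_0}+\xi_1+\dots+\xi_{M/2}+Y',$$

where $\xi_1,\dots,\xi_P$ are the pieces owned by $\nu$, the other $\xi_j$ are independent copies of them, and $Y'$ is independent of everything else. Condition on the pieces in $S_0$ and average over $Y'$. What remains is a symmetric function of the $\xi_j$ with values in $[0,1]$.

Let $\sum_UF_U$ be its Hoeffding decomposition. The terms are orthogonal, and $F^{S_0\cup B}=\sum_{U\subseteq B}F_U$ for $B\subseteq B_1\cup B_2$. By symmetry,

$$\mathbb EF_U^2\le\binom{M/2}{|U|}^{-1}.$$

So, up to an $L_2$ error $\lesssim M^{-J/2}$, the quantity $F^{S_0\cup B}$ is a polynomial of degree less than $J$ in the indicator vector of $B$. By Möbius inversion, such a polynomial is determined linearly by its values on any Hamming ball of radius $J-1$. Therefore, up to an $L_2$ error $\lesssim k^{-10}$,

$$F^S(\lambda)=\sum_{B:\ |B\triangle B_1|<J}\kappa_B\,F^{S_0\cup B}(\lambda),$$

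with coefficients $\kappa_B=O_\varepsilon(1)$ that do not depend on $\lambda$.

Substitute this for every factor in (6) and expand. The total error is $\lesssim k^{-9}\|G\|_\infty$. Since $|B_1|=|B_2|>L_0J$, each resulting product has a piece $\xi\in B_1$ that occurs in all its factors, and a piece $\xi'\in B_2$ that occurs in none.

Condition on all other pieces. As a function of $(\xi,\xi+\lambda)$, the product is a sum of $\lesssim1$ multipliers. The function $G$ takes the form $\tilde G(\xi+\xi')$, and we put $G_1(\xi)=\mathbb E_{\xi'}\tilde G(\xi+\xi')$. After averaging over $\xi'$, the increment in (6) becomes $D_\lambda G_1(\xi)$. Take the numbers $K_\lambda$ of Lemma 6 for $V_i$. Lemma 4(b), applied to $\xi'$, gives

$$\sum_\lambda|c_\lambda|\sqrt{K_\lambda}\,|D_\lambda G_1(\xi)|^2\le k^{-2\varepsilon}V_i\ \mathbb E_{\xi'}|\tilde G(\xi+\xi')|^2.$$

Now apply Lemma 5 to $\xi$, and average over the other pieces using Jensen's inequality. ∎

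**Lemma 9.** *There are sets $R(\mathbf X_i)\subseteq\Lambda$ with $\dim R(\mathbf X_i)\lesssim k^{20\varepsilon}\sqrt{k/V_i}$ such that, for every $\lambda$ and every $\nu$ of level $i$,*

$$\mathbb E\big[\omega_\nu(\lambda)\,\mathbf 1\{\lambda\notin R(\mathbf X_i+\lambda e_\nu)\}\big]\lesssim k^{-10}.$$

*Proof:* Fix $\nu,t,b$. Let $p$ be the law with rates $M^tw^i$ and $p'$ the law with half these rates, and let $\rho,\rho'$ be their ratios. For $X\in\operatorname{supp}p$, the conditional law of the first half of $X$ is

$$\pi_X(U)=\frac{p'(U)\,p'(X-U)}{p(X)}.$$

Put $K=2^{b+6\Delta+1}M$ and $\ell=\lceil2M^T|w^i|\rceil$. Let $\Sigma$ be the set of sums of at most $\ell$ elements of $\Lambda$, with repetition allowed, so that $|\Sigma|\le(k+1)^\ell$. Call $X$ *regular for $\lambda$* if, with $\pi_X$-probability at least $1/2$,

$$U\in\Sigma,\qquad U+\lambda\in\Sigma,\qquad\rho'_\lambda(U)\le K,\qquad\rho'_\lambda(X-U)\le K.$$

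Suppose that

$$F^\emptyset_{i,t-1,b}(\lambda)\ge M^{-1/2}.\tag{7}$$

Lemma 4(c) with $m=M/2$ shows that $\rho'_\lambda>K$ has $p'$-probability at most $2e^{-\sqrt M/2}$. A sum with law $p'$ has at most $\ell/4$ summands on average, so it has $\ell$ or more with probability at most $(e/4)^\ell$. Hence a sum $X$ with law $p$ is irregular with probability $O(e^{-\sqrt M/2})$.

Let $Y$ be as in the definition of $F^{S_\nu}_{i,t,b}$. Let $R_{\nu,t,b}(Z)$ consist of those $\lambda$ that satisfy (7) and the following condition: with probability at least $M^{-1/2}/2$ over $Y$, the element $X=Z-\lambda+Y$ is regular for $\lambda$ and $F_{i,t,b}(X,X+\lambda)=1$. Define $R(\mathbf X_i)$ as the union of the sets $R_{\nu,t,b}(X_\nu)$ over all $\nu$ of level $i$ and all $t\ge2$ and $b$.

Suppose that $\lambda\notin R_{\nu,t,b}(X_\nu+\lambda)$. Then either $A_{\nu,t,b}(\lambda)\le M^{-J/2}$, or (7) holds and $X_\nu+Y$ is irregular with probability at least $M^{-1/2}/2$ over $Y$. The second event has probability $O(\sqrt Me^{-\sqrt M/2})$. Since $\omega_\nu\le\sum_{t,b}A_{\nu,t,b}$, this proves the estimate displayed in the lemma.

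It remains to bound the dimension. We have the identities

$$\pi_{X+\lambda}(U)=\pi_X(U)\frac{\rho_\lambda(X)}{\rho'_\lambda(X-U)},\qquad\pi_{X+\lambda}(U+\lambda)=\pi_X(U)\frac{\rho_\lambda(X)}{\rho'_\lambda(U)}$$

whenever $\pi_X(U)>0$. If $X$ is regular and passes the test, then $\rho_\lambda(X)\ge2^{b-1}$, and so

$$\sum_{U:\ U,\,U+\lambda\in\Sigma}\sqrt{\pi_{X+\lambda}(U)\,\pi_{X+\lambda}(U+\lambda)}\ \ge\ \frac{2^{b-2}}K.\tag{8}$$

For $Z$ in the support of $X_\nu$, consider the function on $\mathbb G$ given by

$$\Phi=\mathbb E_Y\Big|\sum_{U\in\Sigma}\sqrt{\pi_{Z+Y}(U)}\,\chi_U\Big|^2+\text{const},$$

where the constant lies in $[0,1]$ and makes $\int\Phi=1$. Its Fourier coefficients are nonnegative, and $0\le\Phi\le|\Sigma|+1$. By (8), every $\lambda\in R_{\nu,t,b}(Z)$ satisfies

$$\int\Phi\operatorname{Re}\chi_\lambda\ \ge\ \delta:=\frac{M^{-3/2}\,2^{-6\Delta}}{16}\gtrsim k^{-7\varepsilon}.$$

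Let $D$ be a dissociated subset of $R_{\nu,t,b}(Z)$. By Jensen's inequality and convexity,

$$e^{\delta^2|D|}\le\int\Phi\exp\Big(\delta\sum_{\lambda\in D}\operatorname{Re}\chi_\lambda\Big)\le\|\Phi\|_\infty\int\prod_{\lambda\in D}(\cosh\delta+\sinh\delta\operatorname{Re}\chi_\lambda).$$

Because $D$ is dissociated, the last integral equals $(\cosh\delta)^{|D|}\le e^{\delta^2|D|/2}$. Thus $|D|\lesssim\ell/\delta^2$. Since $M^T\lesssim k^{3\varepsilon}$, this is $\lesssim k^{20\varepsilon}\sqrt{k/V_i}$. Finally, $R(\mathbf X_i)$ is a union of $O_\varepsilon(1)$ such sets. ∎

*Proof of Theorem 3:* Draw one sample of $\mathbf X_0$. For each sample of $\mathbf X_i$, draw $V_1$ independent samples of $\mathbf X_{i+1}$ from its conditional law. This gives a tree with $V_i$ samples at level $i$.

For each sample at level $I$, delete from $g_I$ the frequencies outside $R(\mathbf X_0)\cap\dots\cap R(\mathbf X_I)$. By Lemma 9 and the change of variable used in (4), the deleted coefficients have total expected modulus $\lesssim k^{-9}$. Let $g$ be the average of the resulting sums. By (3), $\mathbb E\sum|c'_\lambda|\le\sum|c_\lambda|\le\sqrt k$.

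Fix $x$. Put $E_i=g_i(x)-f(x)$ and $E_i'=E_i\min(1,k^2/|E_i|)$. Apply Lemma 8 with $G=\overline{E_i'}$. The number $Q=\mathbb E\min(|E_i|^2,k^2|E_i|)$ is at least $\mathbb E|E_i'|^2$, so

$$Q\lesssim k^{-\varepsilon}\sqrt{V_iQ}+k^{-7}.$$

It follows that

$$\mathbb E|E_i'|^2\lesssim k^{-2\varepsilon}V_i,\qquad\mathbb E|E_i-E_i'|\le Q/k^2\lesssim1/k.$$

Let $\bar E_i$ be the average of $E_i'$ over the $V_i$ samples at level $i$. The samples at level $i+1$ are independent given the earlier ones, so $\bar E_{i+1}$ differs from its conditional mean by $\lesssim k^{-\varepsilon}$ in $L_2$. By (5), that mean differs from $\bar E_i$ by $\lesssim1/k$ in $L_1$. Also $\mathbb E|\bar E_0|\lesssim k^{-\varepsilon}$. Summing over the levels gives $\mathbb E|g(x)-f(x)|\lesssim k^{-\varepsilon}$, which proves (i).

For (ii), attach to each sample at level $i$ a basis of $R(\mathbf X_0)\cap\dots\cap R(\mathbf X_i)$. It has at most $s_i\lesssim k^{20\varepsilon}\sqrt{k/V_i}$ elements. Write each basis in terms of the basis of its parent. The number of ternary digits needed is at most

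$$\sum_{i<I}V_{i+1}s_{i+1}s_i\lesssim k^{1+41\varepsilon}.$$

Each of the at most $k$ frequencies of $g$ is then specified by a sample at level $I$ and $s_I\lesssim k^{20\varepsilon}$ further digits. These data determine an integer matrix expressing $\Lambda'$ in terms of the basis at the root. It has at most $s_0\lesssim k^{1/2+20\varepsilon}$ columns, and its entries are at most $\prod_is_i\le k^{C(\varepsilon)}$. ∎

## V. Trigonometric and Walsh sums

We now turn the structure theorem into bounds on dimension.

*Proof of Theorem 2:* We begin with the upper bound. Suppose that $x_1,\dots,x_n\in[0,2\pi]$ are $\gamma$-shattered with witness $r$, and put $\eta=\gamma/40$.

Every $f\in\mathcal B_{k,N}$ is a bounded $2k$-term sum with frequencies in $[-N,N]$. For large $k$, Theorem 3 and Markov's inequality give a realization of $g$ with

$$\frac1n\sum_j|g(x_j)-f(x_j)|\le3\eta,\qquad\sum|c'_\lambda|\le3\sqrt{2k}.$$

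Round the coefficients of $g$, and the at most $(2k)^{1/2+\varepsilon}$ frequencies that generate its spectrum, to precision $k^{-C'}$. For a suitable $C'=C'(\varepsilon)$, this changes $g$ by at most $\eta$ on $[0,2\pi]$. The real part of the result belongs to a family $\mathcal N$ that does not depend on $f$, with

$$\log|\mathcal N|\le Ck^\varepsilon\big(k+\sqrt k\log N\big).$$

When $k$ is bounded in terms of $\varepsilon$ and $\gamma$, such a family is obtained by rounding $f$ itself.

Thus every $f$ is within $\gamma/10$, on average over the sample, of some $g\in\mathcal N$. Hence every $y\in\{-1,1\}^n$ differs from one of the vectors $(\operatorname{sgn}(g(x_j)-r_j))_j$ in at most $n/10$ places. A Hamming ball of that radius has at most $2^{n/2}$ points, so $n\le2\log_2|\mathcal N|$.

For the lower bound, let $\mathcal K_a(x)=|a^{-1}\sum_{s=0}^{a-1}e^{\mathrm isx}|^2$ be the normalized Fejér kernel. It is nonnegative, has degree $a-1$, and satisfies

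$$\mathcal K_a(0)=1,\qquad\sum_{m=0}^{a-1}\mathcal K_a(x-2\pi m/a)=1.$$

The functions $\sum_m\pm\mathcal K_k(x-2\pi m/k)$ lie in $\mathcal B_{k,N}$ and 1-shatter $k$ points.

Next, let $a=\max(1,\lfloor\sqrt{k/2}\rfloor)$ and $n=\lfloor\log_{16}(N/a)\rfloor\ge\frac12\log_{16}N$. For integers $0\le\beta_m<16^n$, the function

$$f(x)=\sum_{m=0}^{a-1}\mathcal K_a(x-2\pi m/a)\sin(a\beta_mx)$$

is bounded by 1. It is a sum of at most $a(2a-1)\le k$ sinusoids with integer frequencies at most $N$. Consider the points

$$x_{m,l}=\frac{2\pi(m+16^{-l})}a,\qquad0\le m<a,\quad1\le l\le n.$$

As in [5, Theorem 9], we store the labels in the digits of the frequencies. Let the coefficient of $16^{l-1}$ in $\beta_m$ be 4 if $y_{m,l}=1$, and 12 otherwise. Then

$$y_{m,l}\sin(a\beta_mx_{m,l})\ge\cos(\pi/8)>0.92,\qquad\mathcal K_a(x_{m,l}-2\pi m/a)>0.98.$$

Thus $y_{m,l}f(x_{m,l})>0.92\cdot0.98-0.02>1/2$. This shatters $an=\Omega(\sqrt k\log N)$ points. ∎

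**Remark 10.** Boundedness is essential. Let $k\ge2$, $a=\lfloor k/2\rfloor$, $B=100a$ and $n=\lfloor\log_B(N/a)\rfloor$. Take the points $x_{m,l}=2\pi(m+B^{-l})/a$ and the functions

$$\operatorname{Re}\sum_{j=0}^{a-1}e^{\mathrm ijx}\big(e^{\mathrm ia\beta_jx}+e^{\mathrm ia\beta'_jx}\big),\qquad\beta_j,\beta_j'\in\{0,\dots,B^n-1\}.$$

The bracket at $x_{m,l}$ does not depend on $m$. By choosing the $l$-th digits in base $B$, we can place it within $4\pi/B$ of any point of the unit disc. Choose these points to be the discrete Fourier coefficients of $(y_{m,l})_m$. The function is then within $6\pi a/B<1/2$ of every label. Hence $\mathrm{fat}_{1/2}(\mathcal T_{k,N})=\Omega(k\log N/\log k)$ for $N\ge100k^2$.

Theorem 3 applies equally to the Boolean cube. Let $\mathcal W_{k,n}$ be the class of functions $\{-1,1\}^n\to[-1,1]$ with at most $k$ nonzero Fourier–Walsh coefficients.

**Corollary 11.** *For $\varepsilon>0$, $0<\gamma\le1$ and $1\le k\le2^n$,*

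$$c\,\big(k+n\sqrt k\big)\le\mathrm{fat}_\gamma(\mathcal W_{k,n})\le C(\varepsilon,\gamma)\,k^\varepsilon\big(k+n\sqrt k\big).$$

*Proof:* The upper bound is proved as in Theorem 2, with $2^n$ choices for each generator. The Boolean functions of $\lfloor\log_2k\rfloor$ fixed variables shatter at least $k/2$ points.

For the other term, let $s=\lfloor\frac12\log_2k\rfloor$, and let the first $s$ variables select one of $2^s$ arbitrary parities of the remaining variables. Such a function has at most $4^s\le k$ terms, and these functions shatter $2^s(n-s)\ge n\sqrt k/4$ points. ∎

**Corollary 12.** *Let $h$ be a $\{-1,1\}$-valued function on a subset of the cube, and suppose that $hf\ge1/2$ on its domain for some $f\in\mathcal W_{k,n}$. Then $h(x)$ can be computed with probability at least $4/5$ from the values at $x$ of $k^{1/2+o(1)}$ parities, drawn at random independently of $x$. The exponent $1/2$ cannot be lowered.*

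*Proof:* Apply Theorem 3 with $\eta=1/10$. The values of the generating parities determine $g(x)$, and we output the sign of its real part. Markov's inequality bounds the error probability by $1/5$.

Conversely, the address function with $2^s$ data bits has $4^s$ terms. A linear sketch for it gives a one-way protocol of the same length for the index problem, which requires $\Omega(2^s)$ bits [17]. ∎

After scaling by $3/4$, the corollary applies to every total Boolean function that is uniformly within $1/3$ of a polynomial with $k$ monomials.

## VI. Conclusion

For bounded sums of $k$ characters, the cost of choosing the frequencies grows like $\sqrt k$ and not like $k$. At a fixed scale, our upper and lower bounds differ by a factor $k^{o(1)}$. The upper bound improves on $k\log N$ by a power of $k$ whenever $\log N$ is at least a power of $k$.

We do not know whether the factor $k^{o(1)}$ can be removed, which would also settle the case where $N$ is polynomial in $k$. It would also be of interest to find the sharp dependence on $\gamma$, and to treat real frequencies when the sum is assumed bounded only on the sampling interval.
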